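# Tight Inapproximability of Data-Driven Tolls for Traffic Networks with Random Latency Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who sets fixed tolls in a nonatomic congestion game often knows only an estimated distribution of the latency disturbances to which users react. We determine how well the best such tolls can be approximated in polynomial time, for acyclic single origin-destination networks with latencies $\beta_e x^p+\alpha_e$ and random $\alpha_e\ge 0$. Charging no tolls is optimal up to the price of anarchy $\rho_p$, which is $4/3$ for affine latencies. We prove that every smaller constant factor is NP-hard to achieve. This holds on parallel links with an empirical distribution. It also holds on general networks with independent disturbances that take at most three values each, over an exponentially wide range. Both results extend to Wasserstein-robust design with a radius that is small relative to the latencies. For parallel links with independent, finitely supported disturbances, we give a polynomial-time approximation scheme for the nominal problem, provided that the range of each disturbance is at most a constant times the optimal expected latency. Under this proviso, dropping either independence or the parallel structure rules out such a scheme unless P = NP.

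## I. Introduction

When latency functions are known, marginal-cost tolls induce a system-optimal flow, and one convex program computes them [2]. Real travel times, however, vary with weather and incidents. Drivers observe these disturbances and reroute, while the tolls were fixed in advance from historical data [3], [4]. The operator must therefore find one toll vector that performs well across many different equilibria.

Chiu, Li and Ferguson [1] formalize this task with additive edge disturbances. They pose a *nominal* problem, which minimizes expected equilibrium latency under an estimated distribution, and they describe estimation error by a Wasserstein ball. To obtain a convex program for affine latencies, they enlarge this ball to a set defined by two moments and admit only tolls under which every edge stays in use. This leaves open whether the original problems can be solved, even approximately. Computational methods have been proposed for related stochastic toll models [3], [5], but we are not aware of earlier results on the approximability of these two problems.

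The closest hardness results concern other interventions. For affine latencies, $4/3$ is the approximation threshold for edge removal [7], for minimizing latency plus toll payments [8], and for public signaling [9]. These reductions rest on Braess's paradox, which does not occur on parallel links. On parallel links, full revelation is an optimal public signal about additive disturbances [10], and optimal tolls on a prescribed subset of links can be found in polynomial time [11], in both cases for affine latencies. Our results have a closer analogue in unit-demand pricing, where correlated values lead to strong hardness [14] and independent values permit approximation schemes [15], [16].

We make three contributions, all for latencies $\beta_e x^p+\alpha_e$ of any fixed degree $p$, with every edge tollable.

1. **Empirical distributions (Thm. 1).** On parallel links, it is NP-hard to distinguish instances in which fixed tolls nearly match a fully informed planner from instances in which they barely improve on zero tolls. Zero tolls therefore have the best worst-case guarantee achievable in polynomial time, unless P = NP.
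2. **Independent disturbances (Thm. 2).** The same holds on general acyclic networks with independent, three-valued disturbances of exponentially wide range. If the range is at most twice the optimal expected latency, some constant factor remains NP-hard.
3. **An approximation scheme (Thm. 3).** On parallel links with independent, finitely supported disturbances, the nominal problem can be solved up to any fixed fraction of the optimal value plus the disturbance range. No edge is required to stay in use.

The two tight bounds persist under Wasserstein perturbations that are small relative to the latencies.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ denotes an indicator. For a path $P$, we write $\tau(P)=\sum_{e\in P}\tau_e$.

## II. Problem Setup

### A. Network Structure

Let $(V,E)$ be an acyclic network with one origin $s$, one destination $d$, and unit demand. A *flow* is a probability vector on the $s$–$d$ paths, and $f_e$ is the resulting load on edge $e$. The network consists of *parallel links* if $V=\{s,d\}$.

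### B. Selfish Routing and Tolls

Fix an integer $p\ge1$. Edge $e$ has latency $\beta_e f_e^p+\alpha_e$, with a known *slope* $\beta_e>0$ and a *disturbance* $\alpha_e\ge0$ that includes the free-flow time. The case $p=1$ is the latency model of [1], and $p=4$ gives the standard Bureau of Public Roads latencies.

The designer posts tolls $\tau\in\mathbb R^E_{\ge0}$ before $\alpha$ is realized. The *cost* of a path $P$ is its latency plus $\tau(P)$. Users observe $\alpha$, and a flow is an *equilibrium* if every used path has minimum cost. The equilibrium edge flow is the unique minimizer of the potential [2]
$$\Phi(f;\alpha,\tau)=\sum_{e}\Big(\tfrac{\beta_e}{p+1}f_e^{p+1}+(\alpha_e+\tau_e)f_e\Big).$$
The system-wide latency $L(f;\alpha)=\sum_e f_e(\beta_ef_e^p+\alpha_e)$ is the average latency of the users. We write $g(\alpha,\tau)$ for its value at equilibrium.

### C. Problem Statement

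The designer holds a finitely supported nominal distribution $\hat\mu$ of $\alpha$. An *empirical* distribution is given as a list of equally likely samples, and an *independent* one is given by its marginals. All numbers are rational and written in binary. The *spread* $\delta$ is the largest difference between two possible values of a single $\alpha_e$.

Let $B_\epsilon(\hat\mu)$ be the set of distributions on $\mathbb R^E_{\ge0}$ within 2-Wasserstein distance $\epsilon$ of $\hat\mu$. The toll design problem is
$$J_\epsilon^\star=\inf_{\tau\ge0}J_\epsilon(\tau),\qquad J_\epsilon(\tau)=\sup_{\mu\in B_\epsilon(\hat\mu)}\mathbb E_{\alpha\sim\mu}[g(\alpha,\tau)].$$
For the nominal problem, where $\epsilon=0$, we write $J$ and $J^\star$. Define
$$\rho_p=\big(1-p\,(p+1)^{-(p+1)/p}\big)^{-1},$$
so that $\rho_1=4/3$ and $\rho_4\approx2.15$. For a small $\eta>0$, we call toll design **$(\eta,\epsilon)$-hard** on a class of instances if both of the following tasks are NP-hard on that class.

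- Distinguish $J_\epsilon^\star\le(1+\eta)J_\epsilon(0)/\rho_p$ from $J^\star_\epsilon\ge(1-\eta)J_\epsilon(0)$.
- Compute tolls with $J_\epsilon(\tau)\le(\rho_p-\eta)J_\epsilon^\star$.

## III. Preliminaries

Sec. III-A recalls two known results, and Sec. III-B lets us work with edges of slope zero. Sec. III-C analyzes the scenarios shared by both reductions. Sec. III-D states what each reduction must establish.

### A. Two Known Results

**Proposition 1** ([6]). *For every $\alpha\ge0$, we have $g(\alpha,0)\le\rho_p\min_fL(f;\alpha)$.*

Consequently $J_\epsilon(0)\le\rho_pJ_\epsilon^\star$, so the factor in the definition of $(\eta,\epsilon)$-hardness cannot be increased. Moreover, $J_\epsilon(0)/\rho_p$ is a lower bound even for a planner who observes $\alpha$ and dictates the flow.

A set of vertices of a hypergraph is *independent* if it contains no hyperedge.

**Proposition 2** ([12]; see [13] for the bounded-degree form). *For every integer $K\ge2$ there are integers $r,\Delta$ with the following property. Given an $r$-uniform hypergraph $(U,\mathcal S)$ with $1\le|\mathcal S|\le\Delta|U|$, it is NP-hard to distinguish two cases.*

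- *Yes: some independent set has size at least $(1-1/K)|U|$.*
- *No: every independent set has size at most $|U|/K$.*

In the reductions, a *constant* depends only on $p$ and $K$.

### B. Approximate Equilibria

An *auxiliary game* is a game in which slopes may be zero. Given $\kappa>0$, a flow is a *$\kappa$-equilibrium* if every used path has cost within $\kappa$ of the minimum. Since tolls are nonnegative, every $\kappa$-equilibrium satisfies
$$L\le(\text{cost of any path})+\kappa.\tag{1}$$
Let $g^-(\alpha,\tau)$ and $g^+(\alpha,\tau)$ be the infimum and supremum of $L$ over $\kappa$-equilibria, and set $J^\pm(\tau)=\mathbb E_{\hat\mu}[g^\pm(\alpha,\tau)]$.

**Lemma 1.** *Take an auxiliary game whose paths have at most $m$ edges, and form a new game by replacing each zero slope with $\kappa/(2m)$. Let $W$ bound all path costs in the new game under $\tau$, over all flows and all $\alpha$ in the support of $\hat\mu$. Then the objective of the new game satisfies*
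$$J^-(\tau)\le J_\epsilon(\tau)\le J^+(\tau)+\kappa+m\epsilon+W(4m\epsilon/\kappa)^2.$$

*Proof.* Suppose $\|\alpha'-\alpha\|_2\le\kappa/(4m)$. For any flow, the latency of a path in the new game at $\alpha'$, minus its latency in the auxiliary game at $\alpha$, lies in $[-\kappa/4,3\kappa/4]$. An equilibrium of the former is thus a $\kappa$-equilibrium of the latter, and $g(\alpha',\tau)\le g^+(\alpha,\tau)+\kappa$.

When $\alpha'=\alpha$, these differences are nonnegative, so $g(\alpha,\tau)\ge g^-(\alpha,\tau)$. This gives the lower bound.

For arbitrary $\alpha'$, we have $g(\alpha',\tau)\le W+m\|\alpha'-\alpha\|_2$. Couple any $\mu\in B_\epsilon(\hat\mu)$ with $\hat\mu$ so that $\mathbb E\|\alpha'-\alpha\|_2^2\le\epsilon^2$. Markov's inequality then gives the upper bound. ∎

### C. Pigou Scenarios at Many Scales

We use the same congestible edges in $K$ versions of Pigou's example. The versions have geometrically separated scales, a device familiar from pricing lower bounds [14]. For $k\in[K]$, set
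$$\gamma=\frac p{p+1},\quad n=K^23^K,\quad \nu_k=\frac{3^k}{3^k+3^K},\quad n_k=n\nu_k,\quad h_k=n_k^{-p}.$$
Then $n_k\ge K^2$ and $n_{k+1}\ge2n_k$, so
$$1\ge h_k\ge2^ph_{k+1}\ge(p+1)h_{k+1}.\tag{2}$$

A *block* with scale $\sigma>0$ and offset $o\ge0$ consists of paths $P_1,\dots,P_n$ and *bypasses* $Q_1,\dots,Q_K$. A *level-$k$ scenario* for the block is a random disturbance together with a random set $A\subseteq[n]$ that contains each index independently with probability $\nu_k$. We require that, under every flow:

- (i) for $a\in A$, the path $P_a$ has latency $o+\sigma x_a^p$, where $x_a$ is the flow on $P_a$;
- (ii) the bypass $Q_k$ has latency $o+\sigma h_k$;
- (iii) every other path of the network has latency at least $(p+1)\sigma h_k$.

Let $Y_k^\pm$ be the expectation of $g^\pm/(\sigma h_k)$ in this scenario. We call the block *priced* if $\tau(P_a)=\sigma$ and $\tau(Q_k)=\sigma(1-\gamma h_k)$ for all $a$ and $k$. Up to a shift, these are the demand-independent optimal tolls of [19].

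The next lemma shows that pricing is nearly optimal at every level. In contrast, if the bypass tolls are nearly equal, the total saving is worth only $O(p)$ of the $K$ levels.

**Lemma 2 (Gains from Tolling a Block).** *Suppose $2\kappa\le\sigma h_K$.*

*(a) Let $\mathcal K\subseteq[K]$. If the tolls $\tau(Q_k)$, $k\in\mathcal K$, differ pairwise by at most $\sigma h_K$, then $\sum_{k\in\mathcal K}Y_k^-\ge|\mathcal K|-p-6$.*

*(b) If the block is priced and no $\kappa$-equilibrium of the level-$k$ scenario uses a path of type (iii), then*
$$Y_k^+\le\frac1{\rho_p}+\frac1K+\frac{o+(p+1)\kappa}{\sigma h_k}.$$

*(c) If $\tau(Q_k)=0$, then $Y_k^+\le1+(o+\kappa)/(\sigma h_k)$.*

*Proof.* Rescale so that $\sigma=1$. Let $Z_k=\big||A|/n_k-1\big|$. Since $|A|$ is binomial with mean $n_k$, we have $\mathbb EZ_k\le n_k^{-1/2}\le1/K$.

(a) Put $u_{a,k}=\tau(P_a)-\tau(Q_k)+\kappa$ and $\chi(u)=u\,\mathbf 1\{0\le u\le2\}$. We claim that every $\kappa$-equilibrium at level $k$ satisfies
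$$\frac L{h_k}\ge1-pZ_k-\frac1{n_k}\sum_{a\in A}\chi\Big(\frac{u_{a,k}}{h_k}\Big).\tag{3}$$

Suppose first that $Q_k$ is unused. The tangent at $x=1/n_k$ gives $x^{p+1}\ge(p+1)h_kx-ph_k/n_k$. Together with (iii), this yields $L\ge(p+1)h_k-ph_k|A|/n_k$, which implies (3).

Suppose next that $Q_k$ is used. By (i)–(iii),
$$L\ge h_k-\sum_{a\in A}x_a(h_k-x_a^p).$$
A positive term of this sum has $0<x_a<1/n_k$. Both $P_a$ and $Q_k$ are then used, so their costs differ by at most $\kappa$. Hence
$$0<h_k-x_a^p\le u_{a,k}\le h_k+2\kappa\le2h_k.$$
The term is therefore at most $(h_k/n_k)\chi(u_{a,k}/h_k)$, which proves (3).

The numbers $u_{a,k}$ are deterministic, so taking expectations gives
$$Y_k^-\ge1-\frac pK-\frac1n\sum_{a\in[n]}\chi\Big(\frac{u_{a,k}}{h_k}\Big).$$
It remains to show that $\sum_{k\in\mathcal K}\chi(u_{a,k}/h_k)\le6$ for each $a$. Let $l$ be the largest index in $\mathcal K$ with a nonzero term, if there is one. Then $u_{a,k}\le2h_l+h_K\le3h_l$ for all $k\in\mathcal K$. By (2), the sum is at most $3h_l\sum_{k\le l}1/h_k\le6$.

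(b) For flows on the paths (i) and (ii), we have $L=o+\sum_{a\in A}x_a^{p+1}+h_kx_0$, where $x_0$ is the flow on $Q_k$. In a priced block, each partial derivative of this convex function equals $(p+1)(\text{cost of the path}-o-1)$. A $\kappa$-equilibrium therefore minimizes it up to $(p+1)\kappa$.

For comparison, send $(p+1)^{-1/p}/\max\{n_k,|A|\}$ on each $P_a$ with $a\in A$, and send the rest on $Q_k$. Each unit sent on a path $P_a$ saves at least $\gamma h_k$ relative to $Q_k$. Since $\gamma(p+1)^{-1/p}=1-1/\rho_p$, this flow has
$$L\le o+h_k-(1-1/\rho_p)\,h_k\min\{1,|A|/n_k\}\le o+h_k(1/\rho_p+Z_k).$$
Taking expectations proves (b).

(c) Apply (1) to $Q_k$. ∎

### D. From Independent Sets to Tolls

For $D\subseteq U$, let $b(D)$ be the number of hyperedges contained in $D$.

**Lemma 3.** *Fix $\eta>0$ and $\epsilon\ge0$, and let $K$ be large enough in terms of $p$ and $\eta$. Suppose that each hypergraph of Prop. 2 can be mapped in polynomial time to an auxiliary game and rationals $c>0$ and $0<\kappa\le c/K$ with the following properties.*

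*(E1) For every independent set $I$ there are tolls $\tau^I$, bounded by the largest slope and with $\tau^\emptyset=0$, such that*
$$J^+(\tau^I)\le c\Big[1-\Big(1-\frac1{\rho_p}\Big)\frac{|I|}{|U|}+\frac3K\Big].$$

*(E2) Every $\tau$ determines sets $D_1,\dots,D_K\subseteq U$, computable in polynomial time and empty for $\tau=0$, such that*
$$J^-(\tau)\ge c\Big[1-\frac{p+6}K-\frac1K\sum_{k}\frac{|D_k|-b(D_k)}{|U|}\Big].$$

*Then toll design is $(\eta,\epsilon)$-hard on the games obtained by applying Lemma 1 and multiplying all slopes and disturbances by a common factor.*

*Proof.* Choose $\epsilon_0>0$, of polynomial bit length, so that Lemma 1 gives $J_\epsilon(\tau^I)\le J^+(\tau^I)+2c/K$ for all $I$ and all $\epsilon\le\epsilon_0$. Multiplying slopes, disturbances, tolls and the radius by a common factor multiplies the objective by that factor. We may therefore assume $\epsilon\le\epsilon_0$.

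Deleting from $D_k$ one vertex of each hyperedge it contains leaves an independent set of size at least $|D_k|-b(D_k)$. By (E2), any $\tau$ with
$$J_\epsilon(\tau)<c\,\big(1-(p+7)/K\big)\tag{4}$$
thus yields, in polynomial time, an independent set larger than $|U|/K$. In the No case, no $\tau$ satisfies (4).

In the Yes case, (E1) gives $J_\epsilon^\star\le c(1/\rho_p+6/K)$. In both cases, $1-(p+6)/K\le J_\epsilon(0)/c\le1+5/K$. For large $K$, the distinguishing task is therefore NP-hard.

For large $K$, any $(\rho_p-\eta)$-approximate toll also satisfies (4) in the Yes case. The size of the independent set extracted from it then decides between the two cases. ∎

## IV. Main Results

We prove tight hardness for parallel links in Sec. IV-A and for independent disturbances in Sec. IV-B. Sec. IV-C gives the approximation scheme.

### A. Empirical Distributions on Parallel Links

**Theorem 1 (Tight Hardness on Parallel Links).** *For every $p$, $\eta>0$ and $\epsilon\ge0$, toll design is $(\eta,\epsilon)$-hard on parallel links with an empirical nominal distribution. This holds even when $\delta\le CJ^\star$, for a constant $C$ depending only on $p$ and $\eta$.*

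The reduction gives each vertex a block. For each hyperedge, it adds scenarios that penalize the designer for pricing all the blocks of that hyperedge.

*Proof.* For each $v\in U$, create $n$ links $P_a^v$ of slope $1$ and $K$ links $Q_k^v$ of slope $0$. Let $H=h_K/2$. The distribution $\hat\mu$ mixes two kinds of scenarios.

- **Scenario $(v,k)$** has probability $c/(K|U|h_k)$. Draw $A$ as in Sec. III-C. The disturbance is $0$ on $P^v_a$ for $a\in A$, it is $h_k$ on $Q_k^v$, and it is $p+2$ on all other links.
- **Test $(S,k)$**, for $S\in\mathcal S$ and $k\in[K]$, has probability $c/(K|U|H)$. The disturbance is $0$ on $Q_k^v$ for $v\in S$, and it is $H$ on all other links.

Here $c$ normalizes the total probability. Since $|\mathcal S|\le\Delta|U|$, we have $c\ge h_K/(1+2\Delta)$. The ratios between the probabilities of these outcomes belong to a fixed finite set of rationals, so $\hat\mu$ is the empirical distribution of $O(|U|)$ samples.

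Scenario $(v,k)$ is a level-$k$ scenario for the block of $v$, with scale $1$ and offset $0$. Set $\kappa=\min\{H,\,c/((p+1)K)\}$.

*Property (E1).* Let $\tau^I$ price the blocks of $I$ and vanish elsewhere. For $v\in I$, the bypass $Q^v_k$ costs at most $2$ in scenario $(v,k)$. Links of type (iii) cost at least $3$, so they are unused and Lemma 2(b) applies. For $v\notin I$, Lemma 2(c) applies.

Every hyperedge contains a vertex outside $I$. Each test therefore has a link of cost zero, and $L\le\kappa$ by (1). All terms involving $\kappa$ contribute at most $(p+1)\kappa\le c/K$ to $J^+$. Summing over the scenarios gives (E1).

*Property (E2).* Given $\tau$, let $\theta$ be the smallest toll on any bypass, and set
$$D_k=\{v:\tau(Q_k^v)>\theta+2H\}.$$
Apply Lemma 2(a) to each block with $\mathcal K=\{k:v\notin D_k\}$. The scenarios $(v,k)$ then contribute at least
$$\frac c{K|U|}\Big((K-p-6)|U|-\sum_k|D_k|\Big)$$
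to $J^-(\tau)$.

If $S\subseteq D_k$, then in test $(S,k)$ every link with zero disturbance costs more than $\theta+2H$, while some bypass costs at most $\theta+H$. The former links are unused, so $L\ge H$. This test contributes at least $c/(K|U|)$, and (E2) follows.

Lemma 3 now gives the hardness claim. Finally, $\delta\le p+2$, and $J^\star\ge J(0)/\rho_p\ge c/(2\rho_p)$ for large $K$. Hence $\delta/J^\star$ is bounded by a constant, and rescaling preserves this ratio. ∎

**Remark 1.** An arbitrary fixed radius is reached by rescaling, so the theorem concerns radii that are small relative to the latencies. In this construction, $\epsilon_0$ can be taken to be a small constant multiple of $J^\star$, independent of the network size.

### B. Independent Disturbances on General Networks

The scenarios above coordinate the disturbances of many links. We next show that the network itself can supply this coordination.

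**Theorem 2 (Hardness under Independence).** *Consider acyclic single origin-destination networks whose disturbances are independent and take at most three values each.*

*(a) For every $p$, $\eta>0$ and $\epsilon\ge0$, toll design is $(\eta,\epsilon)$-hard on this class.*

*(b) For every $p$ there is $\eta_0>0$ such that computing tolls with $J(\tau)\le(1+\eta_0)J^\star$ is NP-hard on this class, even when $\delta\le2J^\star$.*

The instances in (a) use exponentially large disturbances and exponentially small probabilities, all of polynomial bit length.

The main idea is to add cheap *escape* edges. Nearly all expected latency then comes from the realizations in which no escape can be reached. Conditioning on these realizations creates the correlations of a level-$k$ scenario, without placing any level-specific edge on the paths $P_a$.

*Proof.* **Step 1: The network.** There is a *test module* for each $(S,k)\in\mathcal S\times[K]$ and a *vertex module* for each $v\in U$. Number the modules $j=1,2,\dots$, with the tests first and in nondecreasing order of $k$. Module $j$ has an entry node $y_j$, an entry edge $(s,y_j)$, and a scale $\sigma_j$.

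Let $\Lambda$ be a large constant integer. For part (a), set $\sigma_j=\Lambda^j$. For part (b), give level-$k$ tests the scale $\Lambda^k$ and vertex modules the scale $\Lambda^{K+1}$. Let $H_k$ be the largest scale of a level-$k$ test, and put $H_0=0$ and $H=H_K$. In both parts,
$$\Lambda H_{k-1}\le\sigma_j\le H_k\ \text{ for level-}k\text{ tests},\qquad \sigma_j\ge\Lambda H\ \text{ for vertex modules}.\tag{5}$$
Let $M=(p+2)\max_j\sigma_j$. An edge is *closed* if its disturbance is $M$, and *open* otherwise. Define recursively
$$\psi_k=\Big(\tfrac12\prod_{i<k}\varphi_i\Big)^r,\qquad\varphi_k=\frac{\psi_k}{8K\Delta}.$$
The $\varphi_k$ are decreasing constants, each at most $1/(8K)$.

A vertex module with entry $y$ and scale $\sigma$ has nodes $a\in[n]$, nodes $z_1,\dots,z_K$, and nodes $w_{a,k}$. Its edges are as follows.

| Edge | Slope | Disturbance |
|---|---|---|
| $(y,a)$ | $0$ | $0$ or $M$, each with probability $1/2$ |
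| $(a,d)$ | $\sigma$ | $0$ |
| $(y,z_1)$, $(a,w_{a,k})$, $(z_k,w_{a,k})$ | $0$ | $0$ |
| chain edge $(z_k,z_{k+1})$, $k<K$ | $0$ | $0$ or $M$, with probabilities from Step 2 |
| exit $(z_k,d)$ | $0$ | $H_{k-1}$, $H$, $\sigma h_k$ with probabilities $1-2\varphi_k$, $\varphi_k$, $\varphi_k$ |
| escape $(w_{a,k},d)$ | $0$ | $H$ with probability $2/3$, otherwise $M$ |

The block of this module consists of the paths $P_a=(s,y,a,d)$ and $Q_k=(s,y,z_1,\dots,z_k,d)$.

A test module $(S,k)$ with entry $y$ and scale $\sigma$ has an edge $(y,d)$ with disturbance $\sigma$. For each $v\in S$, it also has an edge with disturbance $0$ from $y$ to the node $z_1$ of module $v$. These edges and all entry edges have slope zero. All disturbances are independent.

Let $\tau^I$ charge $\sigma$ on the edges $(a,d)$ and $\sigma(1-\gamma h_k)$ on the exits $(z_k,d)$ of each module $v\in I$, and nothing elsewhere. For arbitrary $\tau$, define
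$$D_k=\{v:\tau(Q_k^v)>\min_i\tau(Q_i^v)+2H\}.$$

We call module $j$ *active* if its entry edge has disturbance $o\le(p+2)\sigma_j/\Lambda$ and every other edge leaving $s$ has disturbance at least $(p+2)\sigma_j$. Steps 2–4 fix the disturbances of the edges leaving $s$ and analyze an active module. We take $\kappa\le1$, so that $\kappa\le H$ and $\kappa\le\sigma_j/\Lambda$ for all $j$. The constants in $O(1/\Lambda)$ do not depend on $\Lambda$.

**Step 2: Conditioning in a vertex module.** The *depth* is the first $k$ for which $(z_k,z_{k+1})$ is closed, or $K$ if there is no such $k$. We can give the depth any law $(\pi_k)$ with positive entries by closing that edge with probability $\pi_k/(\pi_k+\dots+\pi_K)$.

Let $\mathcal E_k$ be the event that:

- the depth is $k$;
- each exit $i\le k$ takes its top value $\sigma h_i$;
- every escape reachable from $y$ through open edges is closed.

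At depth $k$, the last condition involves $k$ of the escapes $(w_{a,i},d)$ if $(y,a)$ is closed, and all $K$ of them if it is open. Hence
$$\mathbb P(\mathcal E_k)=\pi_k\Big(\prod_{i\le k}\varphi_i\Big)\Big(\frac{3^{-k}+3^{-K}}2\Big)^n.$$
Given $\mathcal E_k$, the edges $(y,a)$ are open independently, with probability $3^{-K}/(3^{-k}+3^{-K})=\nu_k$. Let $A$ be the set of $a$ for which $(y,a)$ is open.

On $\mathcal E_k$, the only paths through $y$ without a closed edge are $P_a$ for $a\in A$ and $Q_1,\dots,Q_k$. Moreover, $P_a$ is the only path of the network that contains $(a,d)$. By (2) and activity, conditioning on $\mathcal E_k$ gives a level-$k$ scenario.

Choose $(\pi_k)$ so that $h_k\mathbb P(\mathcal E_k)$ has the same value $q$ for all $k$. This $q>0$ is a constant that does not depend on $\Lambda$. The formula above gives $\pi_k\le\varphi_{k+1}\pi_{k+1}/2$, and therefore
$$\mathbb P(\text{depth}<K)\le2\pi_{K-1}\le\varphi_K.\tag{6}$$

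**Step 3: Latency of an active vertex module $v$.** For large $\Lambda$, we have $2H\le\sigma h_K$. The events $\mathcal E_k$ are disjoint, so Lemma 2(a) gives
$$\mathbb E[g^-(\alpha,\tau)]\ge q\sigma\big(K-|\{k:v\in D_k\}|-p-6\big).\tag{7}$$

Now consider $\tau^I$, first on $\mathcal E_k$. If $v\notin I$, Lemma 2(c) applies. If $v\in I$, then $Q_k$ costs at most $2\sigma$. Each $Q_i$ with $i<k$ costs more than $Q_k$ by $\sigma(h_i-h_k)/(p+1)>\kappa$, and all other paths of type (iii) cost at least $3\sigma$. Thus Lemma 2(b) applies.

Outside $\bigcup_k\mathcal E_k$, some path through $y$ has only zero slopes and latency at most $o+H$. If $v\notin I$, this path is untolled, and (1) gives $L\le o+H+\kappa$.

If $v\in I$, this path costs at most $o+H+\sigma(1-\gamma h_K)$, which is below $\sigma-\kappa$ for large $\Lambda$. Any path with latency above $o+H$ is some $P_a$, or is some $Q_i$ at its top value, or has an edge with disturbance at least $(p+2)\sigma$. Each such path costs at least $\sigma$ and is unused. Hence $L\le o+H$.

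Put $\iota_v=1/\rho_p$ for $v\in I$ and $\iota_v=1$ otherwise. Since $o+H+\kappa=O(\sigma/\Lambda)$, we obtain
$$\mathbb E[g^+(\alpha,\tau^I)]\le q\sigma K\big(\iota_v+1/K+O(1/\Lambda)\big).\tag{8}$$

**Step 4: Latency of an active test $(S,k)$ of scale $\sigma$.** Suppose $S\subseteq D_k$. Consider the event that, in every module $v\in S$:

- the depth is $K$;
- each exit $i<k$ has value $H$;
- each exit $i>k$ has value $H_{i-1}$.

By (6) and the bound $1-3\sum_i\varphi_i\ge1/2$, this event has probability at least $\psi_k$. On it, all exits $i\ne k$ of these modules have values in $[\sigma,H]$, by (5).

A path of latency below $\sigma$ must then pass through the test's entry node and end with exit $k$ of some $v\in S$. Since $v\in D_k$, switching to the least-tolled bypass of that module, from $z_1$ onward, saves more than $2H$ in tolls. It adds at most $H$ in latency, so the original path is unused. Therefore
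$$\mathbb E[g^-(\alpha,\tau)]\ge\psi_k\sigma\,\mathbf 1\{S\subseteq D_k\}.\tag{9}$$

Under $\tau^I$, pick $v\in S\setminus I$. With probability at least $1-3\varphi_k$, module $v$ has depth $K$ and its exit $k$ has value $H_{k-1}$. This gives a path of cost $o+H_{k-1}=O(\sigma/\Lambda)$. The path $(s,y,d)$ always costs $o+\sigma$. By (1),
$$\mathbb E[g^+(\alpha,\tau^I)]\le\sigma\big(3\varphi_k+O(1/\Lambda)\big)\le\psi_k\sigma\Big(\frac1{K\Delta}+O(1/\Lambda)\Big).\tag{10}$$

**Step 5: Proof of (a).** Give module $j$ the weight
$$\omega_j=\frac1{K|U|\,q\,\sigma_j}\ \text{ for a vertex module},\qquad\omega_j=\frac1{K|U|\,\psi_k\sigma_j}\ \text{ for a level-}k\text{ test}.$$
The weighted sum of the bounds (7) and (9) is exactly the bracket in (E2). There are at most $K\Delta|U|$ tests, so the weighted sum of (8) and (10) is at most
$$1-(1-1/\rho_p)|I|/|U|+2/K+O(1/\Lambda).$$
For a large enough constant $\Lambda$, this is at most the bracket in (E1).

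Let $(s,y_j)$ have disturbance $(p+2)\sigma_j/\Lambda$ with probability $\omega_j/\sum_{i\ge j}\omega_i$, and let it be closed otherwise. Put $c=1/\sum_i\omega_i$. The first open entry edge is that of module $j$ with probability $c\,\omega_j$. Module $j$ is then active, because $\sigma_i/\Lambda\ge\sigma_j$ for all $i>j$.

Thus (E1) and (E2) hold with $\kappa=\min\{1,c/K\}$. All numbers have polynomial bit length, and Lemma 3 proves (a).

**Step 6: Proof of (b).** Now $M$ is a constant, and $\Omega=\sum_j\omega_j$ is bounded by a constant. Add an edge $(s,d)$ with slope zero and disturbance $M$, untolled under $\tau^I$. For a small constant $t\le1/2$, let $(s,y_j)$ have disturbance $0$ with odds $t\omega_j/\Omega$, and let it be closed otherwise.

Let $\pi_0\ge1-t$ be the probability that all entry edges are closed, and put $c=\pi_0t/\Omega$. With probability $c\,\omega_j$, only entry edge $j$ is open, and module $j$ is then active. Two or more entry edges are open with probability at most $t^2$.

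If no entry edge is open, then $L\ge M$. Under $\tau^I$, the new edge always ensures $L\le M+\kappa$. Choose $t$ and $\kappa$ so that $t^2M+2\kappa\le c/K$. Applying Lemma 1 with $\epsilon=0$ and arguing as in Lemma 3, we obtain two facts.

- In the Yes case, $J^\star\le\pi_0M+c(1/\rho_p+5/K)$.
- Any $\tau$ with $J(\tau)<\pi_0M+c(1-(p+7)/K)$ yields an independent set larger than $|U|/K$.

Fix a large $K$. Since $c/M$ is bounded below by a positive constant, the ratio of these two thresholds exceeds $1+\eta_0$ for a constant $\eta_0>0$. Finally, $\delta\le M\le2\pi_0M\le2J^\star$. ∎

### C. Independent Disturbances on Parallel Links

The last result also allows a common random factor with a fixed number of values, such as a weather regime.

**Theorem 3 (Approximation Scheme).** *Fix $p$, $\eta>0$ and an integer $R\ge1$. Suppose that the network consists of parallel links and that $\hat\mu$ is given as a mixture of $R$ finitely supported product distributions. A deterministic polynomial-time algorithm computes tolls with*
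$$J(\tau)\le(1+\eta)J^\star+\eta\,\delta.$$

For every constant $C$, this is a polynomial-time approximation scheme on instances with $\delta\le CJ^\star$. By Thms. 1 and 2(b), neither the assumption on $\hat\mu$ nor the parallel structure can be dropped unless P = NP.

The proof uses a price-discounting idea attributed to Nisan (see [17]) and the approximation by exponential sums of Li and Deshpande [18]. The exponent of the running time grows very quickly as $\eta\to0$.

*Proof.* For $u\ge0$, define the total flow that the links carry at cost level $u$:
$$X(u;\tau)=\sum_e\big((u-\alpha_e-\tau_e)_+/\beta_e\big)^{1/p}.$$
The equilibrium cost $\lambda(\tau)$ solves $X(\lambda;\tau)=1$, and the summands at $u=\lambda(\tau)$ are the equilibrium flows $f_e$. Thus $g=\lambda(\tau)-\tau^\top f$. The cost $\lambda$ is nondecreasing in each $\alpha_e+\tau_e$, and adding a constant to all of these adds the same constant to $\lambda$.

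Let $\bar\lambda$ be the untolled equilibrium cost when every $\alpha_e$ takes its largest value. Then $J(0)\le\bar\lambda\le J(0)+\delta\le\rho_pJ^\star+\delta$. Using bisection, rescale so that $1/2\le\bar\lambda+\delta\le1$.

It now suffices to achieve additive error $O(\xi)$ for any fixed $\xi\le1/2$ with $1/\xi$ an integer. The constants in $O(\xi)$ depend only on $p$.

**Step 1: Bounded tolls suffice.** Let $T=\xi^{-1/\xi}$. We show that some toll vector in $[0,T]^E$ has value at most $J^\star+O(\xi)$.

Start from $\tau$ with $J(\tau)\le\min\{J^\star+\xi,1\}$. Let $\lambda_0$ be its equilibrium cost when every $\alpha_e$ takes its smallest value, so that always $\lambda(\tau)\in[\lambda_0,\lambda_0+1]$. Lowering all tolls above $\lambda_0+1$ to that value changes no equilibrium.

A used link has latency at least $\lambda_0-\tau_e$, so
$$\sum_e(\lambda_0-\tau_e)_+\,\mathbb Ef_e\le1.$$
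For some $u\in\{\xi^{-i}:0\le i<1/\xi\}$, the links with $\lambda_0-\tau_e\in(u,u/\xi]$ contribute at most $\xi$ to this sum. The links with $\lambda_0-\tau_e>u$ therefore carry expected flow at most $2\xi/u$.

Raise the tolls of these links to $\lambda_0-u$. This does not decrease $\lambda$, so no other link loses flow. After subtracting the smallest toll from all tolls, they lie in $[0,u+1]\subseteq[0,T]$. Every used link then has latency at most $u+2$, and hence marginal social cost at most $(p+1)(u+2)$. By convexity, $J$ has increased by at most $(p+1)(u+2)\cdot2\xi/u=O(\xi)$.

**Step 2: A Lipschitz surrogate.** Let $\zeta=\xi/T$, and for $\tau\in[0,T]^E$ write $\tau'=(1-\zeta)\tau$. Let $\Phi^\star(\tau)=\min_f\Phi(f;\alpha,\tau)$, and define
$$G(\tau)=\mathbb E\Big[\lambda(\tau)-\frac{\Phi^\star(\tau)-\Phi^\star(\tau')}\zeta\Big].$$
Let $f$ and $f'$ be the equilibria under $\tau$ and $\tau'$. Substituting each into the other's potential gives
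$$\tau^\top f\le\frac{\Phi^\star(\tau)-\Phi^\star(\tau')}\zeta\le\tau^\top f'.$$
Since $\lambda(\tau')\le\lambda(\tau)$ and $\zeta\,\tau^\top f'\le\xi$, it follows that
$$J(\tau')-\xi\le G(\tau)\le J(\tau).$$
It therefore suffices to minimize $G$ within $O(\xi)$ and output $\tau'$.

Both $\lambda$ and $\Phi^\star$ are 1-Lipschitz in $\tau$ for the maximum norm, so $G$ is $(1+2/\zeta)$-Lipschitz. At a loss of $O(\xi)$, we may restrict each toll to a grid in $[0,T]$ of spacing $\xi\zeta$. This grid has constant size.

**Step 3: Reduction to products.** The derivative of the minimum potential with respect to demand is the equilibrium cost, which is the inverse function of $X(\cdot;\tau)$. Since $\lambda(\tau)\le T+1$,
$$\lambda(\tau)=\int_0^{T+1}\mathbf 1\{X(u;\tau)<1\}\,du,\qquad\Phi^\star(\tau)=\int_0^{T+1}(1-X(u;\tau))_+\,du.$$

Replace the indicator by a continuous nonincreasing function of $X$ that equals $1$ on $[0,1-\zeta]$ and $0$ on $[1,\infty)$. For $t\ge1$ we have $X(tu;\tau)\ge t^{1/p}X(u;\tau)$. Hence $X(u;\tau)>1-\zeta$ implies $u>(1-\zeta)^p\lambda(\tau)$. The replacement thus changes the first integral by at most $p\zeta(T+1)=O(\xi)$.

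Each integrand is monotone in $u$ with values in $[0,1]$. A Riemann sum with step $\xi\zeta$ therefore has error at most $\xi\zeta$. Each integrand is also a continuous function of $\exp(-X)\in[0,1]$. By the Weierstrass theorem, it is uniformly within $\xi\zeta$ of a fixed rational polynomial in $\exp(-X)$.

Consequently, $G(\tau)$ is within $O(\xi)$ of an affine function, with bounded coefficients, of a constant number $N$ of quantities
$$\mathbb E_i\big[\exp(-jX(u;\tau))\big]\quad\text{and}\quad\mathbb E_i\big[\exp(-jX(u;\tau'))\big].$$
Here $\mathbb E_i$ is the expectation under the $i$-th product distribution, $u$ is a point of the Riemann sum, and $j$ is a bounded integer.

By independence, each quantity is a product over the links. The factor of link $e$ lies in $[0,1]$ and depends on the tolls only through $\tau_e$. The vector $\Pi(\tau)\in[0,1]^N$ of these quantities is thus the coordinatewise product of vectors $\Pi_e(\tau_e)$.

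**Step 4: Dynamic programming.** Fix a small constant $\xi'>0$. Replace each $\Pi_e(\tau_e)$ by a rational approximation in $[0,1]^N$ of accuracy $\xi'/|E|$. This changes each coordinate of $\Pi(\tau)$ by at most $\xi'$.

Partition $[0,1]^N$ into cells of side $\xi'/|E|$, and process the links in order. At each link, extend every retained partial toll vector by every grid toll. Then retain one vector for each cell that contains a partial product.

Multiplication by numbers in $[0,1]$ does not increase coordinate differences. By induction, every grid vector $\tau$ has a retained representative $\tilde\tau$ with $\|\Pi(\tau)-\Pi(\tilde\tau)\|_\infty\le3\xi'$. For small enough $\xi'$, the retained vector that minimizes the affine function of Step 3 minimizes $G$ within $O(\xi)$. Each stage retains $O(|E|^N)$ vectors, so the algorithm runs in polynomial time. ∎

## V. A Numerical Example

The nonconvexity behind these results already appears on two links. Let $p=1$ and $\beta_1=\beta_2=1$, and let $\alpha$ equal $(0.9,0)$ or $(0,0.9)$ with equal probability. Charge $t\in[0,1]$ on the first link only.

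The disturbed link carries $x=(0.1-t)_+/2$ in the first scenario and $x=(0.1+t)/2$ in the second. In each scenario, the system-wide latency is $1-1.1x+2x^2$. Averaging gives the following values.

| $t$ | 0 | 0.1 | 0.3 | 0.45 | 0.6 |
|---|---|---|---|---|---|
| $J$ | 0.950 | 0.955 | 0.930 | 0.924 | 0.930 |

Both links are always used when $t<0.1$. In that range $J=0.95+t^2/2$, so zero tolls are locally optimal. The global optimum, $t=0.45$, treats two identical roads differently and leaves one of them empty half of the time. The best toll can thus lie outside the region of full utilization, even when the optimum within that region is an interior point.

## VI. Conclusion and Future Work

For latencies $\beta_ex^p+\alpha_e$ with nonnegative disturbances, the approximation threshold of nominal and Wasserstein-robust toll design is exactly $\rho_p$, unless P = NP. The threshold is attained on parallel links with empirical data. It is also attained on general acyclic networks with independent disturbances of exponentially wide range. For the nominal problem, parallel links, independence and bounded relative spread together permit an approximation scheme.

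Three questions remain open here. The first is whether Thm. 3 holds without the term $\eta\delta$, or on series-parallel networks. The second is whether the factor $\rho_p$ in Thm. 2(a) persists under bounded relative spread. The third is how the threshold changes when the Wasserstein radius is comparable to the disturbances.

## References

[1] C.-Y. Chiu, S. H. Q. Li, and B. L. Ferguson, "Distributionally robust tolls for traffic networks with affine latency functions," arXiv preprint, April 2026.

[2] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[3] S. D. Boyles, K. M. Kockelman, and S. T. Waller, "Congestion pricing under operational, supply-side uncertainty," *Transportation Research Part C*, vol. 18, 2010.

[4] C.-Y. Chiu and B. L. Ferguson, "Robustness of incentive mechanisms against system misspecification in congestion games," *IEEE Control Systems Letters*, vol. 9, 2025.

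[5] L. Li, M. Solla, Y. Fan, and J. O. Royset, "Optimal design and adaptive operation of transportation networks under incomplete information," arXiv:2612.03205, 2026.

[6] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, vol. 67, 2003.

[7] T. Roughgarden, "On the severity of Braess's paradox: Designing networks for selfish users is hard," *J. Comput. Syst. Sci.*, vol. 72, 2006.

[8] R. Cole, Y. Dodis, and T. Roughgarden, "How much can taxes help selfish routing?" *J. Comput. Syst. Sci.*, vol. 72, 2006.

[9] U. Bhaskar, Y. Cheng, Y. K. Ko, and C. Swamy, "Hardness results for signaling in Bayesian zero-sum and network routing games," in *Proc. ACM EC*, 2016.

[10] S. M. Griesbach, M. Hoefer, M. Klimm, and T. Koglin, "Public signals in network congestion games," in *Proc. ACM EC*, 2022.

[11] M. Hoefer, L. Olbrich, and A. Skopalik, "Taxing subnetworks," in *Proc. WINE*, 2008.

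[12] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, vol. 34, 2005.

[13] V. Guruswami and E. Lee, "Inapproximability of $H$-transversal/packing," *SIAM J. Discrete Math.*, vol. 31, 2017.

[14] P. Briest, "Uniform budgets and the envy-free pricing problem," in *Proc. ICALP*, 2008.

[15] Y. Cai and C. Daskalakis, "Extreme-value theorems for optimal multidimensional pricing," in *Proc. IEEE FOCS*, 2011.

[16] R. Bowers, M. Garbea, E. Pountourakis, and S. Taggart, "Polynomial-time approximation schemes via utility alignment: Unit-demand pricing and more," arXiv:2506.20030, 2025.

[17] S. Chawla, J. D. Hartline, and R. Kleinberg, "Algorithmic pricing via virtual valuations," in *Proc. ACM EC*, 2007.

[18] J. Li and A. Deshpande, "Maximizing expected utility for stochastic combinatorial optimization problems," in *Proc. IEEE FOCS*, 2011.

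[19] R. Colini-Baldeschi, M. Klimm, and M. Scarsini, "Demand-independent optimal tolls," in *Proc. ICALP*, 2018.
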